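# An Inverse Problem for the Spectral Measure and Tail Process of Expanding Circle Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a dynamical system can be recovered from the limit laws of its extremes. We study this question for the close encounters of two independent orbits of an orientation-preserving expanding circle map. Among nonlinear maps whose derivative is Hölder and absolutely continuous, almost every single path of the tail process determines the map up to isometry and finite covers. A second observable, maximal on an arc of the diagonal, removes the ambiguity of covers. The first statement fails in the class $C^{1+\alpha}$ for every $\alpha<1$. For an open and dense set of $C^r$ maps, $3\le r\le\infty$, one trivariate spectral measure already determines the map among all $C^2$ maps, again up to isometry and finite covers. Its first two components do not always suffice. Every nonlinear real-analytic map is determined in the same sense by finitely many components.

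*Keywords:* multivariate extremes, tail process, spectral measure, expanding maps, rigidity.
*MSC 2020:* 37A50, 37E10, 37C15, 60G70.

## 1. Introduction

Limit theorems for extremes discard most of the information about the system that produces them. For a scalar observable of a chaotic system, the normalised limit law of the maximum typically retains one number, the extremal index. Several observables retain more, because their extremes may be dependent. Aimino, Freitas, Freitas and Todd [AFFT26] established multivariate extreme value laws for dynamical systems. Building on [FFT25], Corveddu [Cor26] described the dependence through a tail process and a spectral measure, and showed that the normalised spectral measure is a projection of the anchored tail process.

Two examples in [Cor26] suggest an inverse problem. In Example 2 there, the tail process separates two systems with the same spectral measure. In Example 4, the observables are maximal on subsets of the diagonal of a product system, and the tail process records the itinerary of an orbit along that diagonal. *Can these objects determine the dynamics itself?*

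We answer this in the setting of the latter example, with the doubling map replaced by a general orientation-preserving expanding circle map $f$. Two orbits start independently, and only their distance is observed. For $k=1,\dots,d$ we record their closest encounter lasting $k$ consecutive steps. The spectral measure of these $d$ extremes is denoted by $H_d$.

The direct problem for $d=1$ is well understood. Coelho and Collet [CC94] obtained a compound Poisson limit for close encounters, and Haydn and Vaienti [HV20] treated general null sets, including diagonals of coupled maps. Faranda and Vaienti [FV18] used the same extremes to estimate the correlation dimension and a rate of expansion. These works extract numerical characteristics of a system. On the side of rigidity, Shub and Sullivan [SS85] proved that absolutely continuously conjugate $C^r$ expanding circle maps, $r\ge2$, are $C^r$ conjugate. They also studied measure-theoretic invariants of analytic Lebesgue-preserving maps, such as the Jacobian; see also [Cow00]. Gogolev and Rodriguez Hertz [GRH23] derive rigidity from functions that match under a given topological conjugacy. In our problem no correspondence between the phase spaces is given, and the degrees are not assumed equal. We know of no earlier result in which a multivariate extreme value law determines a map within an infinite-dimensional class.

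The first main result, Theorem 3.4, concerns all nonlinear maps whose derivative is Hölder and absolutely continuous, and so all nonlinear $C^2$ maps. Either two such maps are finite covers of the same map, up to isometry, or their tail processes have mutually singular laws. The regularity is sharp on the Hölder scale: Lipschitz derivatives are allowed, while Theorem 5.1 gives counterexamples in $C^{1+\alpha}$ for every $\alpha<1$.

The second main result, Theorem 4.3, shows that generically the tail process is not needed. Under an explicit condition, valid on an open and dense set of $C^r$ maps for $3\le r\le\infty$, the single measure $H_3$ determines $f$ among all $C^2$ maps, up to isometry and finite covers. The theorem is false with $H_2$ in place of $H_3$. For every nonlinear real-analytic map, some finite $d$ suffices (Theorem 4.4).

Section 2 computes the extreme value law. Sections 3 and 4 treat the tail process and the spectral measure, and Section 5 constructs the Hölder counterexamples. Section 6 returns to the pair of observables in [Cor26, Example 4], for which no ambiguity of covers remains.

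## 2. Multivariate extreme value law for close encounters

Let $\mathbb T=\mathbb R/\mathbb Z$, with distance $|x-y|$. An *expanding map* is a map $f:\mathbb T\to\mathbb T$ with Hölder derivative $f'>1$. It is *nonlinear* if $f'$ is not constant. We write $\mathcal E^r$ for the $C^r$ expanding maps and $\mathcal E^{ac}\supset\mathcal E^2$ for the expanding maps with absolutely continuous derivative. Lifts of $f,g$ to $\mathbb R$ are denoted by $F,G$, and functions on $\mathbb T$ are also regarded as periodic functions on $\mathbb R$.

We use the following standard facts [Bow75]. The map $f$ has bounded distortion and a unique absolutely continuous invariant probability $\mu=h\,dx$. This measure is ergodic, and $h$ is continuous and positive. The *cylinders of order $s$* are the arcs cut out by the $s$-th preimages of a fixed point. They have length at most $\lambda^{-s}$, where $\lambda=\min f'$. There is $\beta<1$ such that, for every such cylinder $I$ and every Borel set $B$,
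$$\mu(I\cap f^{-s-t}B)=(1+O(\beta^t))\,\mu(I)\mu(B).\tag{2.1}$$

Consider $T=f\times f$ with the measure $\mathbb P=\mu\times\mu$, and put
$$\delta_j(x,y)=|f^jx-f^jy|,\qquad \psi_k=\frac1{\max(\delta_0,\dots,\delta_{k-1})},\qquad \mathbf X_j=(\psi_1,\dots,\psi_d)\circ T^j .$$
Let $\mathbb M_n$ be the componentwise maximum of $\mathbf X_0,\dots,\mathbf X_{n-1}$. For $\tau\in[0,\infty)^d\setminus\{0\}$ we use the thresholds
$$u_{n,k}(\tau_k)=\frac{2nC_k}{\tau_k},\qquad C_k=\int\frac{h^2}{(f^{k-1})'}\,dx ,$$
and the events $U_n=\{\mathbf X_0\nleq u_n(\tau)\}$ and $A_n^{(q)}=U_n\cap\bigcap_{j=1}^qT^{-j}U_n^c$.

The following conditions are slightly stronger than those of [AFFT26, Cor26]. They refer to sequences $k_n\to\infty$ and $t_n$ with $k_nt_n=o(n)$.

**Condition $\mathcal D$.** For each $q$, we have $|\mathbb P(A_n^{(q)}\cap T^{-t}B)-\mathbb P(A_n^{(q)})\mathbb P(B)|=o(1/n)$, uniformly over $t\ge t_n$ and Borel sets $B$.

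**Condition $\mathcal D'$.** $\displaystyle\lim_{q\to\infty}\limsup_{n\to\infty}\ n\sum_{q<j\le n/k_n}\mathbb P(U_n\cap T^{-j}U_n)=0$.

Suppose that both hold, that $n\mathbb P(\psi_k>u_{n,k}(\tau_k))\to\tau_k$, that $n\mathbb P(U_n)$ converges, and that $\Gamma(\theta\tau):=\lim_q\lim_n n\mathbb P(A_n^{(q)})$ exists. The main theorem of [AFFT26] then gives
$$\mathbb P(\mathbb M_n\le u_n(\tau))\to\exp(-\Gamma(\theta\tau)).$$
The *spectral measure* of [Cor26, Section 4] is the unique finite measure $H_d$ on $\Sigma_d=\{\omega\in[1,\infty]^d:\min_k\omega_k=1\}$ such that
$$\Gamma(\theta\tau)=\int\max_k\frac{\tau_k}{\omega_k}\,H_d(d\omega)\quad\text{for all }\tau.$$

To compute it, define
$$v_k=C_k\,(f^{k-1})',\qquad \rho(x)=h(x)^2-\sum_{fz=x}\frac{h(z)^2}{f'(z)^2}.$$
The function $\rho$ is continuous. It is strictly positive, because $h(x)=\sum_{fz=x}h(z)/f'(z)$ and this sum has at least two terms.

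**Proposition 2.1.** *For every expanding map the hypotheses above hold, and*
$$\Gamma(\theta\tau)=\int\rho\,\max_k\frac{\tau_k}{v_k}\,dx .$$
*Hence $H_d$ is the image of $\rho\,dx/\min_kv_k$ under $(v_1,\dots,v_d)/\min_kv_k$.*

*Proof.* Write $y=x+t/(2n)$. Uniformly for $x\in\mathbb T$ and bounded $t$,
$$n\,d\mathbb P=\tfrac12\big(h(x)^2+o(1)\big)\,dx\,dt,\qquad 2n\delta_j\to|t|\,(f^j)'(x).\tag{2.2}$$
On $U_n$ the variable $t$ is bounded. In the limit, $T^{-j}U_n$ becomes $\{|t|<w_j(x)\}$, where
$$w_j=\max_k\frac{\tau_k}{C_k\,(f^{j+k-1})'}=\frac{w_0\circ f^j}{(f^j)'} .$$
Thus $n\mathbb P(U_n)\to\int h^2w_0$, which also gives the marginal normalisation. Since $w_j$ decreases in $j$, for every $q\ge1$ we get
$$n\mathbb P(A_n^{(q)})\to\int h^2(w_0-w_1)\,dx=\int\rho\,w_0\,dx.\tag{2.3}$$

Take $t_n=\lceil\log^2n\rceil$ and $k_n=\lfloor\sqrt n\rfloor$. For fixed $q$, the set $A_n^{(q)}$ is a Boolean combination of boundedly many sets $\{\delta_j<c\}$ with $j<q+d$. Each of these $\delta_j$ has a bounded density, and it varies by $O(\lambda^{-s})$ on a product of two cylinders of order $s$. So $A_n^{(q)}$ differs from a union of such products by a set of measure $O(\lambda^{-s})$. Estimate (2.1) is a uniform bound on a density, so it passes to products. Taking $s=\lfloor t/2\rfloor$, we find that the difference in $\mathcal D$ is exponentially small in $t$, uniformly in $n$ and $B$.

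Finally, $U_n\subset\{\delta_0<\varepsilon\}$ with $\varepsilon=O(1/n)$. Fix $x$. The cylinders of order $j$ that meet the $\varepsilon$-ball about $x$ have total length $O(\varepsilon+\lambda^{-j})$. By bounded distortion, a proportion $O(\varepsilon)$ of each is sent by $f^j$ into the $\varepsilon$-ball about $f^jx$. Hence $\mathbb P(U_n\cap T^{-j}U_n)=O(\varepsilon^2+\varepsilon\lambda^{-j})$, and the expression in $\mathcal D'$ is $O(1/k_n+\lambda^{-q})$. ∎

Define the *derivative sequence*
$$J_f(x)=\big(f'(x),\,f'(fx),\,f'(f^2x),\dots\big).$$
Let $J_f^k(x)$ consist of its first $k$ entries, and let $\nu_k$ be the image of $\rho\,dx/C_1$ under $J_f^k$. The support of $\nu_k$ is $J^k_f(\mathbb T)$.

**Lemma 2.2.** *For $d\ge2$, two expanding maps have the same $H_d$ if and only if they have the same $\nu_{d-1}$.*

*Proof.* By (2.3), the marginal extremal indices are $\theta_k=\int\omega_k^{-1}dH_d=1-C_{k+1}/C_k$. The measure $\omega_1^{-1}H_d$ is the image of $\rho\,dx/C_1$ under the map of Proposition 2.1, for which
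$$\omega_{k+1}/\omega_k=(1-\theta_k)\,f'(f^{k-1}x).$$
So $H_d$ determines $\nu_{d-1}$. Conversely, $C_k-C_{k+1}=\int\rho/(f^{k-1})'\,dx$. Hence $\nu_{d-1}$ determines the ratios $C_k/C_1$ for $k\le d$, and then $H_d$. ∎

## 3. Rigidity of the tail process

### 3.1. The tail process

Following [Cor26, Section 3.2], the *tail process* $(Y_j)_{j\in\mathbb Z}$ of $\psi_1$ is the limit in finite-dimensional distributions of $(\delta_{r_n+j}/\varepsilon)_j$ given $\delta_{r_n}<\varepsilon$. Here $r_n=\lfloor n/k_n\rfloor$ and $\varepsilon=\tau/(2nC_1)$.

**Proposition 3.1.** *The tail process exists for every expanding map, and*
$$Y_j=W\,(f^j)'(\xi)\qquad(j\ge0),$$
*where $W$ is uniform on $(0,1)$ and $\xi$ is independent of $W$ with density $h^2/C_1$. The laws of $Y$ and of $J_f(\xi)=(Y_{j+1}/Y_j)_{j\ge0}$ determine each other, and they determine every $H_d$.*

*Proof.* The formula follows from (2.2). For negative times we use the time-change argument of [BS09]. Let $L=\max f'$. We always have $\delta_{j+1}\le L\delta_j$, and $\delta_{j+1}\ge\delta_j$ when $\delta_j<1/(2L)$. Fix $s$. For small $\varepsilon$, on $\{\delta_s<\varepsilon\}$ the indices $j\le s$ with $\delta_j<\varepsilon$ therefore form an interval ending at $s$. The earlier $\delta_j$ are bounded below independently of $\varepsilon$, so they tend to $\infty$ after normalisation.

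For $0\le i\le s$ and a bounded continuous function $\varphi$ of finitely many coordinates, stationarity gives
$$\mathbb E\big[\varphi\big((\delta_{s-i+j}/\varepsilon)_{j\ge0}\big)\mathbf 1_{\delta_{s-i}<\varepsilon}\ \big|\ \delta_s<\varepsilon\big]\to\mathbb E\big[\varphi\big((Y_j)_{j\ge0}\big)\mathbf 1_{Y_i<1}\big].$$
Subtracting the relations for $i$ and $i+1$ gives the limit law on the event that the interval starts at $s-i$. So the two-sided limit exists and is determined by its forward part. The assertion about $H_d$ follows from (2.3) and $C_k/C_1=\mathbb E[1/(f^{k-1})'(\xi)]$. ∎

Two maps are *isometric* if they are conjugate by $x\mapsto\pm x+b$. Isometric maps clearly have the same tail process. There is one further ambiguity.

**Definition 3.2.** Let $f$ be nonlinear and let $1/k$ be the least period of $f'$. The *reduction* $\bar f$ is the expanding map with lift $x\mapsto kF(x/k)$. Thus $\bar f(kx)=kf(x)$, and we call $f$ a *finite cover* of $\bar f$. A nonlinear map with $k=1$ is *reduced*.

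**Example 1.** Let $f$ be reduced, let $k$ be coprime to $\deg f$, and let $g$ have lift $F(kx)/k$. Multiplication by $k$ sends $g^{-1}(x)$ bijectively onto $f^{-1}(kx)$, so the invariant density of $g$ is $h(kx)$. Also $J_g(x)=J_f(kx)$. Hence $f$ and $g$ have the same tail process and the same spectral measures.

### 3.2. Invariant relations

The next proposition replaces the conjugacy that is usually assumed in rigidity theorems. Its second step is a version of Sullivan's method of magnifying at a point; compare [dF96]. We identify subsets of $\mathbb T^2$ with periodic subsets of $\mathbb R^2$.

**Proposition 3.3.** *Let $f,g\in\mathcal E^{ac}$, with $f$ nonlinear. Let $R\subset\mathbb T^2$ be a closed set that projects onto the first factor. Suppose that $(f\times g)R\subset R$ and that $f'(x)=g'(y)$ on $R$. Then there are a non-constant affine map $\sigma:\mathbb R\to\mathbb R$ and $c\in\mathbb R$ such that $R$ contains the graphs of $\sigma$ and $\sigma+c$, and*
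$$G\circ\sigma=\sigma\circ F+c.$$

*Proof.* **Step 1: a tangent direction.** An absolutely continuous function is differentiable almost everywhere and sends null sets to null sets. It also sends the zero set of its derivative to a null set. So there is a null set $N$ such that $f'$ and $g'$ have a finite nonzero derivative wherever they take a value outside $N$.

If $g'(y)\notin N$, there is an integer $l$ such that $|g'(z)-g'(y)|\ge|z-y|/l$ whenever $|z-y|\le1/l$. Sort these points $y$ by $l$, and cut each class into pieces of diameter at most $1/l$. This writes $\{y:g'(y)\notin N\}$ as a countable union of sets $B$, on each of which $g'$ is injective with Lipschitz inverse. Put
$$E_B=\{x:(x,y)\in R\text{ for some }y\in B\}.$$
The sets $f'(E_B)$ cover $f'(\mathbb R)\setminus N$, which has positive measure because $f$ is nonlinear. So some $E=E_B$ is not null.

For $x\in E$, the corresponding point $y(x)\in B$ is unique and depends continuously on $x$. Choose $x_0\in E$ that is a density point of $\overline E$, and let $y_0=y(x_0)$. Since $g'(y(x))=f'(x)$,
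$$y(x)-y_0=(s+o(1))(x-x_0)\quad\text{as }x\to x_0\text{ in }E,\qquad s=\frac{f''(x_0)}{g''(y_0)}\ne0.\tag{3.1}$$

**Step 2: a segment.** By invariance, $(F^n)'(x)=(G^n)'(y)$ on $R$. Let $\Lambda_n$ be this common value at $(x_0,y_0)$, and put
$$P_n(u)=\Lambda_n\big(F^{-n}(F^nx_0+u)-x_0\big),\qquad Q_n(u)=\Lambda_n\big(G^{-n}(G^ny_0+u)-y_0\big).$$
Then $P_n(0)=0$ and $P_n'(0)=1$. If $\alpha$ is a Hölder exponent of $f'$,
$$|\log P_n'(u)-\log P_n'(\tilde u)|\le C\sum_{i\ge1}\big(\lambda^{-i}|u-\tilde u|\big)^\alpha .$$
The analogous statements hold for $Q_n$. Along a subsequence, $P_n\to P$ and $Q_n\to Q$ in $C^1$ on compact sets, with $P',Q'>0$. We may also assume that $(F^nx_0,G^ny_0)\to(x_*,y_*)$ modulo $\mathbb Z^2$.

For $u$ near $0$ define $V(u)=Q^{-1}(sP(u))$, and fix such a $u$. By the choice of $x_0$, there are $x_n\in E$ with $\Lambda_n(x_n-x_0)\to P(u)$. By (3.1), the points $y_n=y(x_n)$ satisfy $\Lambda_n(y_n-y_0)\to sP(u)$. Put
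$$u_n=F^nx_n-F^nx_0,\qquad \tilde u_n=G^ny_n-G^ny_0 .$$
Then $P_n(u_n)\to P(u)$ and $Q_n(\tilde u_n)\to Q(V(u))$. By monotonicity, $u_n\to u$ and $\tilde u_n\to V(u)$. As $R$ is closed and invariant, it contains $(x_*+u,\,y_*+V(u))$. Moreover,
$$P_n'(u_n)=\frac{\Lambda_n}{(F^n)'(x_n)}=\frac{\Lambda_n}{(G^n)'(y_n)}=Q_n'(\tilde u_n).$$
In the limit $P'(u)=Q'(V(u))$, that is, $V'(u)=s$. So $R$ contains a straight segment of slope $s$.

**Step 3: a line.** At points of $R$ the derivative of $F\times G$ is a scalar, at least $\lambda$. The image of a segment of slope $s$ in $R$ is therefore another such segment, at least $\lambda$ times longer. Iterate, translate the midpoints into $[0,1]^2$ by integer vectors, and pass to a limit. This gives a full line of slope $s$ in $R$, the graph of some $\sigma$. Its image under $F\times G$ is a parallel line in $R$, the graph of some $\sigma+c$. ∎

**Theorem 3.4.** *Let $f,g\in\mathcal E^{ac}$, with $f$ nonlinear. Suppose that $J_f(x)=J_g(y)$ for some $x$ with dense $f$-orbit and some $y$. Then $g$ is nonlinear, and $\bar f$ and $\bar g$ are isometric.*

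*The same conclusion holds whenever the laws of the two tail processes are not mutually singular. In particular, the law of the tail process is a complete isometry invariant of reduced maps in $\mathcal E^{ac}$.*

*Proof.* Apply Proposition 3.3 to the orbit closure of $(x,y)$. We obtain $f'=g'\circ\sigma=g'\circ(\sigma+c)$. So $g$ is nonlinear. If $1/k$ and $1/l$ are the least periods of $f'$ and $g'$, then $\sigma$ has slope $\pm k/l$, and $lc\in\mathbb Z$. The isometry $z\mapsto l\sigma(z/k)$ therefore conjugates $\bar f$ to $\bar g$.

The point $\xi$ of Proposition 3.1 has a dense orbit almost surely. If the conclusion fails, then $J_f(\xi)$ almost surely avoids the compact set $J_g(\mathbb T)$, so the two laws are mutually singular. ∎

## 4. Rigidity of the spectral measure

### 4.1. Three components

By Lemma 2.2, $H_3$ determines a measure on the closed plane curve
$$\gamma_f=J_f^2=(f',\,f'\circ f).$$
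This is a delay plot of $f'$ in the sense of Takens [Tak81]. In general it is not embedded, and neither its parametrisation nor the dynamics on it is given.

**Definition 4.1.** A map $f\in\mathcal E^2$ is *regular* if:

1. $f'$ attains its maximum at only one point of $\mathbb T$ and is constant on no interval;
2. $\gamma_f$ is an immersion;
3. $\gamma_f'(x)$ and $\gamma_f'(y)$ are linearly independent whenever $x\ne y$ and $\gamma_f(x)=\gamma_f(y)$.

By (1), regular maps are reduced.

**Proposition 4.2.** *For $3\le r\le\infty$, the regular maps contain an open and dense subset of $\mathcal E^r$.*

*Proof.* Strengthen (1) by requiring $f'$ to be a Morse function with distinct critical values. This condition is open and dense. Conditions (2) and (3) together are $C^1$-open in $\gamma_f$, hence $C^2$-open in $f$.

For their density we use multijet transversality [GG73, Chapter II, Theorem 4.13]. Given a submanifold of codimension greater than $s$ in the space of jets at $s$ distinct points of $\mathbb T$, a residual set of $C^\infty$ maps avoids it.

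If (2) fails at $x$, then $f(x)=z$ and $f''(x)=f''(z)=0$ for some $z$. These are $s+1$ independent conditions at $s=\#\{x,z\}$ points. If (3) fails at $x\ne y$, then for some $z,w$,
$$f(x)=z,\quad f(y)=w,\quad f'(x)=f'(y),\quad f''(x)f''(w)=f''(y)f''(z),\quad f'(z)=f'(w).$$
Let $s=\#\{x,y,z,w\}$. The first three conditions are always independent. If $s\ge3$, the fourth is a nontrivial polynomial equation in the second derivatives. If $s=4$, the fifth is independent of the others. Each pattern of coincidences thus gives a finite union of submanifolds of codimension greater than $s$. ∎

**Theorem 4.3.** *Let $f$ be regular and let $g\in\mathcal E^2$ have the same spectral measure $H_3$. Then $g$ is nonlinear and $\bar g$ is isometric to $f$. In particular, two regular maps have the same trivariate extreme value law if and only if they are isometric.*

*Proof.* By Lemma 2.2, the maps share the measure $\nu_2$. In particular $\gamma_f(\mathbb T)=\gamma_g(\mathbb T)$.

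**Step 1: $\gamma_g$ is an immersion.** Since $\gamma_f$ is an immersion and $\rho_f$ is bounded, every disc of radius $r$ has $\nu_2$-measure $O(r)$. Suppose that $\gamma_g'(y)=0$. Since $\rho_g$ is bounded below, the measure of the disc of radius $r$ about $\gamma_g(y)$, divided by $r$, then tends to infinity as $r\to0$. This is a contradiction.

**Step 2: lifting.** Fix $y_0$ and let $p=\gamma_g(y_0)$. Near $p$, the set $\gamma_f(\mathbb T)$ consists of finitely many embedded $C^1$ arcs through $p$ with distinct tangents. They lie in closed double cones that meet only at $p$. The line through $p$ and $\gamma_g(y)$ converges as $y\to y_0$, so $\gamma_g(y)$ stays in one arc for all $y$ near $y_0$.

Thus locally $\gamma_g=\gamma_f\circ\phi$, where $\phi$ is $C^1$ and $\phi'\ne0$. By (3), $\phi(y)$ is the only parameter at which $\gamma_f$ has the position and tangent line that $\gamma_g$ has at $y$. The local maps therefore agree on overlaps and define a covering $\phi:\mathbb T\to\mathbb T$. Its lift $\Phi$ is a diffeomorphism of $\mathbb R$, and
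$$g'=f'\circ\Phi,\qquad f'\circ\Phi\circ G=f'\circ F\circ\Phi.\tag{4.1}$$

**Step 3: $\phi$ is a semiconjugacy.** By (4.1), the increasing diffeomorphism $S=\Phi\circ G\circ\Phi^{-1}\circ F^{-1}$ satisfies $f'\circ S=f'$. If $c$ is a maximum point of $f'$, then (1) gives $S(c)=c+k$ with $k\in\mathbb Z$. Changing variables,
$$\int_{c+k}^{S(x)}|f''|=\int_c^x|f''|=\int_{c+k}^{x+k}|f''| .$$
Since $f''$ vanishes identically on no interval, $S(x)=x+k$. Hence $\phi\circ g=f\circ\phi$.

**Step 4: $\phi$ is affine.** Differentiating the last identity and using (4.1) gives $\phi'\circ g=\phi'$. As $g$ has a dense orbit, $\phi(y)=\pm ly+b$ for an integer $l\ge1$. Because $f$ is reduced, $g'$ has least period $1/l$, and $z\mapsto\pm z+b$ conjugates $\bar g$ to $f$. ∎

**Example 2 (Two components do not suffice).** Let $F_0$ be the inverse of
$$y\mapsto \frac y3+\frac1{4\pi}\sin\frac{2\pi y}3,\qquad\text{whose derivative is}\quad p(y)=\frac13+\frac16\cos\frac{2\pi y}3 .$$
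For $0<t<1/2$ let $f_t$ have lift $F_0+t$. We have $\sum_{i=0}^2p(y+i)=1$ and $\sum_{i=0}^2p(y+i)^2=3/8$, so $h=1$ and $\rho=5/8$. The derivative $a=f_t'$ does not depend on $t$. By Lemma 2.2, neither does $H_2$.

These analytic maps are regular. The function $a$ is even and $a'>0$ on $(0,1/2)$, which gives (1). Its critical points $0,1/2$ are sent to the non-critical points $t,t+1/2$, which gives (2). At a double point of $\gamma_{f_t}$ we have $y=-x$ and $t+F_0(x)\equiv\pm(t-F_0(x))$ modulo $1$. The minus sign is impossible, so $f_tx=f_ty=z\in\{t,t+1/2\}$. The determinant of the two tangent vectors is $2a(x)a'(x)a'(z)\ne0$, which gives (3).

An isometry conjugating two of these maps preserves $a$, so it is $x\mapsto\pm x$. The maps are therefore pairwise non-isometric, and $H_3$ cannot be replaced by $H_2$ in Theorem 4.3.

### 4.2. Analytic maps

For analytic maps no genericity is needed, if the number of components may depend on the map.

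**Theorem 4.4.** *For every nonlinear real-analytic expanding map $f$ there is $d<\infty$ with the following property. If $g\in\mathcal E^{ac}$ has the same $H_d$ as $f$, then $g$ is nonlinear and $\bar g$ is isometric to $\bar f$.*

*Proof.* The ring of real-analytic functions on $\mathbb T^2$ is Noetherian [Fri67]. So the ideal generated by the functions $f'(f^jx)-f'(f^jz)$, $j\ge0$, is generated by the first $k$ of them, for some $k\ge1$. Hence
$$J_f^k(x)=J_f^k(z)\ \Longrightarrow\ J_f(x)=J_f(z).\tag{4.2}$$
Take $d=k+2$. By Lemma 2.2, $J_g^{k+1}(\mathbb T)=J_f^{k+1}(\mathbb T)$, and in particular $g$ is nonlinear.

Let $y$ have a dense $g$-orbit, and choose $x_j$ with $J_f^{k+1}(x_j)=J_g^{k+1}(g^jy)$. Then $J_f^k(fx_j)=J_f^k(x_{j+1})$. By (4.2) and induction, $J_f(f^jx_0)=J_f(x_j)$, and the first entry of this sequence is $g'(g^jy)$. So $J_f(x_0)=J_g(y)$. Apply Theorem 3.4 with $f$ and $g$ exchanged. ∎

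**Example 3 (No fixed $d$ serves all $C^\infty$ maps).** Fix $d\ge2$. Choose an open interval $I\subset(0,1/2)$ of length less than $1/10$ that is disjoint from its first $d$ images under the doubling map. Let $b\not\equiv0$ be smooth, with $|b'|<1/2$ and compact support in $I$. Let $f$ have the inverse branches
$$x\mapsto \frac x2+b(x),\qquad x\mapsto\frac{x+1}2-b(x)\qquad(0\le x\le1).$$
Then $h=1$ and $\rho=\frac12-2(b')^2$, and the sets $f^{-j}I$, $0\le j<d$, are disjoint.

Off these sets, $(\rho,J_f^{d-1})=(\frac12,2,\dots,2)$. On $I$ only $\rho$ changes. On $f^{-j}I$ with $j\ge1$ only $f'\circ f^{j-1}$ changes, and it takes the values $(\frac12\pm b'(u))^{-1}$ with weights $(\frac12\pm b'(u))\,du$, $u\in I$. So translating $b$ within $I$ leaves $\nu_{d-1}$, and hence $H_d$, unchanged.

The set $\{f'\ne2\}$ lies in two short antipodal arcs, and period $1/2$ would force $b=0$. So these maps are reduced. An isometric conjugacy must fix the unique fixed point $0$ and match the functions $\rho$. Distinct translates are therefore non-isometric.

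**Remark 4.5.** We do not know whether one value of $d$ serves all analytic maps. Also, Example 2 does not decide whether $H_2$ determines a generic map.

## 5. Systems not covered by the theory

Section 2 and Proposition 3.1 require only a Hölder derivative, whereas Theorem 3.4 also uses absolute continuity. We now show that no Hölder exponent below $1$ can replace that assumption. The construction uses self-affine functions like the coordinates of Peano's curve. It also uses the standard passage from normalised potentials to Lebesgue-preserving circle maps, as in [Qua96].

**Theorem 5.1.** *For every $0<\alpha<1$ and every $N$, there are $N$ reduced Lebesgue-preserving expanding maps of class $C^{1+\alpha}$, no two of them $C^1$ conjugate, with the same tail process and the same $H_d$ for all $d$.*

*Proof.* Let $k\ge3$ be odd, $m=3k$, and $E(x)=mx$ on $\mathbb T$. Let $\zeta:[0,1]\to[0,1]$ be affine on each interval $[i/k,(i+1)/k]$, with $\zeta(i/k)=0$ for even $i$ and $\zeta(i/k)=1$ for odd $i$. Denote its inverse branches by $\zeta_0,\dots,\zeta_{k-1}$. Put
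$$p(v)=\frac1m\Big(1+\frac12\cos\pi v\Big).$$
The numbers $\cos\pi\zeta_i(v)$ are the numbers $\cos(\pi(v+2l)/k)$ with $l$ modulo $k$, and these sum to zero. Hence
$$3\sum_{i}p(\zeta_i(v))=1.\tag{5.1}$$

**Step 1: many semiconjugacies from $E$ to $\zeta$.** Choose $\mathbf a=(a_0,\dots,a_{k-1})\in\{1,3,5\}^k$ with $\sum a_i=m$. Pairing coordinates shows that there are at least $3^{(k-1)/2}$ choices.

Define a walk $s_0,\dots,s_{2m}$ on $\{0,\dots,k\}$ as follows. It climbs from $s_0=0$ to $s_m=k$, crossing the edge $\{i,i+1\}$ back and forth $a_i$ times in succession. It then descends to $0$, crossing that edge $6-a_i$ times in succession. We have $s_l\equiv l \pmod 2$, and each edge is crossed three times in each direction. So each edge is crossed at three even steps and three odd steps.

Let $\{i(l),i(l)+1\}=\{s_l,s_{l+1}\}$ and $I_l=[\frac l{2m},\frac{l+1}{2m}]$. Consider the equation
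$$\kappa=\zeta_{i(l)}\circ\kappa\circ E\quad\text{on }I_l,\qquad 0\le l<2m,\tag{5.2}$$
for continuous $\kappa:\mathbb T\to[0,1]$ with $\kappa(0)=0$ and $\kappa(1/2)=1$. By parity, both formulas for the right side at $l/(2m)$ give $s_l/k$. So the right side defines a contraction of this function space, and (5.2) has a unique solution $\kappa=\kappa_{\mathbf a}$.

It satisfies $\zeta\circ\kappa=\kappa\circ E$, and it determines $\mathbf a$ through $\kappa(l/(2m))=s_l/k$. Its oscillation on each arc $[\frac l{2m^n},\frac{l+1}{2m^n}]$ is at most $k^{-n}$, so it is Hölder.

**Step 2: the maps.** The $E$-preimages of a point $x$ lie one in each even arc $I_l$, or one in each odd arc. So the values of $\kappa$ at them are the numbers $\zeta_i(\kappa(x))$, with each $i$ occurring three times. The operator $\mathcal L\varphi(x)=\sum_{Ez=x}p(\kappa(z))\varphi(z)$ therefore satisfies
$$\mathcal L(\varphi\circ\kappa)=(\mathcal M\varphi)\circ\kappa,\qquad\text{where }\ \mathcal M\varphi=3\sum_i(p\varphi)\circ\zeta_i .\tag{5.3}$$
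By (5.1), $\mathcal L1=1$. The Ruelle–Perron–Frobenius theorem [Bow75] gives a non-atomic, fully supported, $E$-invariant probability $\mu_{\mathbf a}$ with $\mathcal L^*\mu_{\mathbf a}=\mu_{\mathbf a}$. Moreover, $\mathcal L^n\varphi\to\int\varphi\,d\mu_{\mathbf a}$ uniformly for continuous $\varphi$.

Let $\chi(x)=\mu_{\mathbf a}[0,x]$ and $f_{\mathbf a}=\chi\circ E\circ\chi^{-1}$. This map preserves Lebesgue measure. For short arcs $I$ we have $\mu_{\mathbf a}(EI)=\int_I(p\circ\kappa)^{-1}d\mu_{\mathbf a}$, so
$$f_{\mathbf a}'\circ\chi=\frac1{p\circ\kappa}\in[2k,6k].$$
The arcs $[\frac l{2m^n},\frac{l+1}{2m^n}]$ have $\mu_{\mathbf a}$-measure at least a constant times $(6k)^{-n}$. Hence $f'_{\mathbf a}$ is Hölder with exponent $\log k/\log(6k)$, which exceeds $\alpha$ for large $k$.

The function $\kappa$ can vanish only on the six consecutive arcs $I_l$ of the first edge, and can equal $1$ only on those of the last edge. So the minima and the maxima of $f'_{\mathbf a}$ lie in two disjoint arcs. A period smaller than $1$ would make them interlace. Thus $f_{\mathbf a}$ is reduced.

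**Step 3: the extremes agree.** By (5.3), $\int\varphi\circ\kappa\,d\mu_{\mathbf a}=\lim_n\mathcal M^n\varphi(0)$. So the law of $\kappa$ under $\mu_{\mathbf a}$ does not depend on $\mathbf a$. Since
$$J_{f_{\mathbf a}}(\chi(x))=\big(1/p(\zeta^j(\kappa(x)))\big)_{j\ge0},$$
neither does the law of $J_{f_{\mathbf a}}$ under Lebesgue measure. As $h=1$, Proposition 3.1 shows that all these maps have the same tail process and spectral measures.

**Step 4: counting.** A $C^1$ conjugacy from $f_{\mathbf a}$ to $f_{\mathbf b}$ preserves Lebesgue measure, by uniqueness of the absolutely continuous invariant probability. So it is an isometry and matches the derivatives. As $p$ is injective, it induces a homeomorphism $S$ commuting with $E$ such that $\kappa_{\mathbf b}\circ S=\kappa_{\mathbf a}$.

The homeomorphisms commuting with $E$ are the $2(m-1)$ maps $x\mapsto\pm x+j/(m-1)$. Our maps therefore represent at least $3^{(k-1)/2}/(6k)$ conjugacy classes, which exceeds $N$ for large $k$. ∎

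## 6. Consequences for observables maximal on the diagonal

Let $A\subset\mathbb T$ be a closed arc with $0<|A|<1$. Let $\Delta$ be the diagonal of $\mathbb T^2$ and $\Delta_A=\{(x,x):x\in A\}$. Consider the pair of observables
$$\big(1/\operatorname{dist}(\cdot,\Delta),\ 1/\operatorname{dist}(\cdot,\Delta_A)\big).$$
Put $C_A=\int_Ah^2$. Define $\mathbf c(x)=(C_1,C_A)$ for $x\in A$, and $\mathbf c(x)=(C_1,\infty)$ otherwise.

In the coordinates of (2.2), the normalised observation at time $j\ge0$ tends to $|t|(f^j)'(x)\,\mathbf c(f^jx)$, unless $f^jx$ is an endpoint of $A$. The conditioning event becomes $\{|t|\min\mathbf c(x)<\tau\}$. So the forward tail process is
$$\mathbf Y_j=W\,(f^j)'(\xi)\,\frac{\mathbf c(f^j\xi)}{\min\mathbf c(\xi)},\qquad j\ge0,\tag{6.1}$$
where $W$ is uniform on $(0,1)$ and $\xi$ is independent of $W$, with density proportional to $h^2/\min\mathbf c$.

For the doubling map and $A=[1/3,2/3]$, the density of $\xi$ is $9/5$ on $A$ and $3/5$ elsewhere. In that case (6.1) is a closed formula for the forward tail process of [Cor26, Example 4].

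**Theorem 6.1.** *Let $f,g\in\mathcal E^{ac}$, with $f$ nonlinear, and let $A,B$ be arcs as above. If an isometry conjugates $f$ to $g$ and maps $A$ onto $B$, then the processes (6.1) of $(f,A)$ and $(g,B)$ have the same law. Otherwise their laws are mutually singular.*

*Proof.* The first assertion is immediate. For the second, note that the first component of (6.1) reveals $J_f(\xi)$, and that the second is finite exactly when $f^j\xi\in A$. Suppose the laws are not mutually singular. Then there are a point $x$ with dense orbit and a point $y$ such that $J_f(x)=J_g(y)$, and such that $f^jx\in A$ if and only if $g^jy\in B$.

The orbit closure $R$ of $(x,y)$ satisfies the hypotheses of Proposition 3.3. It misses the open sets $\operatorname{int}A\times B^c$ and $A^c\times\operatorname{int}B$. So both $\sigma$ and $\sigma+c$ map the lift of $A$ onto the lift of $B$. Each lift has period group exactly $\mathbb Z$. Hence $\sigma$ has slope $\pm1$ and $c\in\mathbb Z$, and $\sigma$ induces the required isometry. ∎

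**Example 4 (Nonlinearity is needed).** Take the doubling map with $A=[0,1/2]$ and $B=[1/4,3/4]$. Under Lebesgue measure, the visits to either arc are independent fair coin tosses. In both cases the density of $\xi$ is the same function of the first toss, so the two processes (6.1) have the same law. The only isometries commuting with the doubling map are $x\mapsto\pm x$, and neither maps $A$ onto $B$.

## References

[AFFT26] R. Aimino, A. C. M. Freitas, J. M. Freitas and M. Todd, *Multivariate extreme values for dynamical systems*, Nonlinearity **39** (2026), 015023.

[Bow75] R. Bowen, *Equilibrium States and the Ergodic Theory of Anosov Diffeomorphisms*, Lecture Notes in Math. 470, Springer, 1975.

[BS09] B. Basrak and J. Segers, *Regularly varying multivariate time series*, Stochastic Process. Appl. **119** (2009), 1055–1080.

[CC94] Z. Coelho and P. Collet, *Asymptotic limit law for the close approach of two trajectories in expanding maps of the circle*, Probab. Theory Related Fields **99** (1994), 237–250.

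[Cor26] A. Corveddu, *Spectral measure and tail process for multivariate dynamical extremes*, arXiv:2610.16999.

[Cow00] R. Cowen, *On circle endomorphisms*, Illinois J. Math. **44** (2000), 516–519.

[dF96] E. de Faria, *Quasisymmetric distortion and rigidity of expanding endomorphisms of $S^1$*, Proc. Amer. Math. Soc. **124** (1996), 1949–1957.

[FFT25] A. C. M. Freitas, J. M. Freitas and M. Todd, *Enriched functional limit theorems for dynamical systems*, Ann. Sc. Norm. Super. Pisa Cl. Sci. (2025).

[Fri67] J. Frisch, *Points de platitude d'un morphisme d'espaces analytiques complexes*, Invent. Math. **4** (1967), 118–138.

[FV18] D. Faranda and S. Vaienti, *Correlation dimension and phase space contraction via extreme value theory*, Chaos **28** (2018), 041103.

[GG73] M. Golubitsky and V. Guillemin, *Stable Mappings and Their Singularities*, Springer, 1973.

[GRH23] A. Gogolev and F. Rodriguez Hertz, *Smooth rigidity for very non-algebraic expanding maps*, J. Eur. Math. Soc. **25** (2023); arXiv:1911.07751.

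[HV20] N. Haydn and S. Vaienti, *Limiting entry and return times distribution for arbitrary null sets*, Comm. Math. Phys. **378** (2020), 149–184.

[Qua96] A. Quas, *Non-ergodicity for $C^1$ expanding maps and $g$-measures*, Ergodic Theory Dynam. Systems **16** (1996), 531–543.

[SS85] M. Shub and D. Sullivan, *Expanding endomorphisms of the circle revisited*, Ergodic Theory Dynam. Systems **5** (1985), 285–289.

[Tak81] F. Takens, *Detecting strange attractors in turbulence*, in Lecture Notes in Math. 898, Springer, 1981, 366–381.
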